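# MINIMAX LIMITS OF TRANSFER FOR CLASSIFYING CENTERED GAUSSIANS WITH A SHARED EIGENBASIS: AN EXPONENTIAL LAW FOR TWO SOURCE CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks how far any method can improve on kernel LS-SVM transfer learning for centered Gaussian classes in dimension $p$. We assume a fixed number of classes, whose covariances share an unknown eigenbasis and have eigenvalues bounded above and below. Only the source eigenvalues are known. For every source spectrum, we determine the squared Frobenius separation needed to classify the target in the worst case, up to constant factors in the separation and in the source size $N$. With boundedly many target samples, two source classes reduce this separation at best by a factor $e^{\Theta(N/p)}$, capped at order $\sqrt p$. Their benefit is thus bounded when $N=O(p)$. An example with three source classes gains the full factor $\sqrt p$ in that same regime.

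***Index Terms***— Transfer learning, minimax lower bounds, common principal components, kernel methods, random matrix theory.

## 1. INTRODUCTION

Transfer learning uses abundant source data to help a target task that has few labeled samples. When the class means coincide, as they nearly do in polarimetric radar, the information to be transferred lies in the covariances. Doz, Ren, Ovarlez and Couillet [1] analyze a kernel least-squares support vector machine (LS-SVM) for this case. They use two source classes, a sample size proportional to the dimension, and as few as four samples per target class. They find that the quality of the source matters more than its quantity. Their analysis concerns one family of classifiers, and leaves open what other methods could achieve.

This article studies that question when the tasks are related by Flury's common principal components model [2]. The source then carries information on the directions in which the targets can differ, but none on the target eigenvalues.

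Limits of transfer have been studied for classes that differ in their means [3,4]. Without a source, Cai and Ma [5] found the minimax rate for testing a covariance matrix. Gerber and Polyanskiy [6] found the trade-off between training and test sizes in several nonparametric classes. Our rate has the same form as theirs, and the new problem is to identify the effective dimension left by a finite source. The fixed-dimension theory of [2] and perturbation bounds for joint diagonalization [7] do not give it, since the eigenvectors may be far from recoverable.

We make three contributions: (i) a non-asymptotic lower bound for all classifiers and every bounded source spectrum; (ii) a kernel, learned from the source, that attains it up to constant factors in the separation and the source size; (iii) explicit laws for the best spectra, including an exponential law for two source classes.

*Notations:* Vectors and matrices are in bold. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\imath^2=-1$. Positive constants $c,C$ may change from line to line and depend only on the parameters $k,\kappa$ below. We write $\asymp$ for equality up to such constants.

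## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

There are $k\ge1$ source classes with $N\ge0$ samples each, and two target classes with $n\ge2$ samples each. All samples are independent centered Gaussian vectors in $\mathbb R^p$, $p\ge2$. For an unknown orthogonal matrix $\mathbf U=[\mathbf u_1,\dots,\mathbf u_p]$, the source covariances are
$$\mathbf C_{S_s}=\sum_{i=1}^p\lambda_{is}\mathbf u_i\mathbf u_i^{\mathsf T},\qquad s=1,\dots,k.$$
The target covariances $\mathbf C_{T_1},\mathbf C_{T_2}$ are also diagonal in this basis. We write
$$\mathbf D=\mathbf C_{T_2}-\mathbf C_{T_1}=\sum_i d_i\mathbf u_i\mathbf u_i^{\mathsf T}.$$
The points $\boldsymbol\lambda_i=(\lambda_{i1},\dots,\lambda_{ik})\in\mathbb R^k$ form the *source spectrum*.

### 2.2. Problem statement

A classifier receives the training data, the source spectrum, and $m$ new vectors from one target class, where $1\le m\le n$. It must name that class. Ordinary classification is the case $m=1$. The error $P_e$ is the average of the two error probabilities.

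For a given source spectrum, a *$\rho$-separated instance* is a choice of $\mathbf U$ and of target eigenvalues with $\|\mathbf D\|_F^2\ge\rho$. The *critical separation* $\rho^*$ is the infimum of those $\rho$ for which one classifier has $P_e\le1/4$ on all $\rho$-separated instances.

### 2.3. Assumptions and effective dimension

All source and target eigenvalues lie in $[1/\kappa,\kappa]$, for a fixed $\kappa\ge2$. We assume no eigenvalue gap and no relation between $p$, $n$ and $N$.

For $t\ge0$, define $W_i(t)\in[1,p]$ and the *effective dimension* $\mathfrak d(t)$ by
$$\sum_{j=1}^p\frac1{W_i(t)+t\|\boldsymbol\lambda_i-\boldsymbol\lambda_j\|^2}=1,\qquad \mathfrak d(t)=\sum_{i=1}^pW_i(t).\tag{1}$$
For $k=1$, this is a rescaling of Biane's equation for free convolution with a semicircle law [8]. Informally, $W_i$ counts the directions among which $\mathbf u_i$ remains hidden. The function $\mathfrak d$ is nonincreasing, with $\mathfrak d(0)=p^2$, and (1) gives
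$$\mathfrak d(t)\ge p\max(1,\,p-k\kappa^2t).\tag{2}$$

## 3. NON-ASYMPTOTIC RESULTS

We proceed in two steps: (i) we write each eigenvector as a divergence on the orthogonal group plus a small remainder, which limits what any classifier can learn; (ii) we locate the eigenvectors in subspaces computed from the source, and restrict a quadratic kernel to these subspaces.

**Theorem 1 (Critical Separation).** *For each $\varepsilon\in(0,1/4)$ there is $A=A(k,\kappa,\varepsilon)$ such that the following holds, under the assumptions of Section 2, for every source spectrum.*

*(a) Every classifier has $P_e\ge\frac12-\varepsilon$ on some $\rho$-separated instance if*
$$\rho\le\frac1A\left(\frac1m+\sqrt{\frac{\mathfrak d(AN)}{mn}}\right).$$

*(b) Some classifier has $P_e\le\varepsilon$ on all $\rho$-separated instances if*
$$\rho\ge A\left(\frac1m+\sqrt{\frac{\mathfrak d(N/A)}{mn}}\right).$$

Part (a) covers the LS-SVM with any kernel, penalty, labels and threshold computed from the data and the source spectrum.

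### 3.1. Geometry of the source spectrum

**Lemma 1.** *Fix $t\ge0$ and put $\Delta_{ij}=t\|\boldsymbol\lambda_i-\boldsymbol\lambda_j\|^2$.*

*(a) For each $i$, at least $W_i(t)/2$ indices $j$ satisfy $W_j(t/10)\ge W_i(t)/10$.*

*(b) There are a set $\mathcal I$ of indices, numbers $R_i\ge W_i(t)$, and a map $b:\{1,\dots,p\}\to\mathcal I$ such that*
$$\Delta_{j,b(j)}\le4R_{b(j)}\ \text{ for all }j,\qquad\sum_{i\in\mathcal I}R_i^2\le80\,\mathfrak d(t/10).$$

*Proof.* Fix $i$ and set $a_l=W_i(t)+\Delta_{il}$. The weights $1/a_l$ form a probability distribution. Let $M\ge W_i(t)$ be a median of $a_l$ under it. If $a_j\le M\le a_l$, the triangle inequality gives $\Delta_{jl}\le4\Delta_{il}$, so $M+\Delta_{jl}\le5a_l$. Therefore $\sum_l10/(M+\Delta_{jl})\ge1$, that is,
$$W_j(t/10)\ge M/10\quad\text{whenever }a_j\le M.$$
Each weight is at most $1/W_i(t)$, so there are at least $W_i(t)/2$ such $j$. This proves (a).

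Let $\nu(R)=\#\{j:a_j\le R\}$. Splitting into dyadic shells gives
$$\tfrac12\le\sum_{l\ge0}2^{l+1}\nu(2^{-l}M)/M.$$
Hence some $R_i=2^{-l}M$ satisfies $\nu(R_i)\ge R_i^2/(8M)$. In particular $R_i\ge W_i(t)$, and the ball $B_i=\{j:\Delta_{ij}\le R_i\}$ satisfies $\sum_{j\in B_i}W_j(t/10)\ge R_i^2/80$.

Scan the balls by decreasing $R_i$, keeping each one that is disjoint from those already kept. Let $\mathcal I$ index the kept balls. Every $B_j$ meets a kept ball $B_{b(j)}$ with $R_{b(j)}\ge R_j$. This proves (b). ∎

### 3.2. Lower bound

Integration by parts along a symmetry is in the spirit of Mermin and Wagner [9]. Averaging over paths to reduce a second moment is also a classical idea, see [10]. We combine them through an exact identity for Gaussian samples.

Let $\mathbf U$ be Haar distributed and let $\mathbf S\in\mathbb R^{p\times kN}$ hold the source data. The vectors $\mathbf g_j=\mathbf S^{\mathsf T}\mathbf u_j$ are independent of each other and of $\mathbf U$. Their laws are $\mathcal N(\mathbf 0,\boldsymbol\Sigma_j)$, with $\boldsymbol\Sigma_j=\mathrm{diag}(\boldsymbol\lambda_j)\otimes\mathbf I_N$. The source likelihood is proportional to
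$$\mathcal L=\exp\Big(-\tfrac12\sum_j\mathbf g_j^{\mathsf T}\boldsymbol\Sigma_j^{-1}\mathbf g_j\Big).$$
With the data held fixed, let $\partial_{ij}$ differentiate along the plane rotation with $\partial_{ij}\mathbf u_i=\mathbf u_j$ and $\partial_{ij}\mathbf u_j=-\mathbf u_i$. Put $\partial_{ij}^*\mathbf f=-\mathcal L^{-1}\partial_{ij}(\mathcal L\mathbf f)$.

**Lemma 2.** *Suppose $N\ge\log_2p$, and set $t=32\kappa^2(k+2)N$ and $W=W_i(t)$. Let $J$ be a set of indices not containing $i$. Assume that $W<64$ or that*
$$\sigma:=\sum_{j\in J}\frac1{W+\Delta_{ij}}\ge\frac14.$$
*Then there are smooth vector functions $\mathbf f_{ij},\mathbf r_i$ of $(\mathbf U,\mathbf S)$ with*
$$\mathbf u_i=\sum_{j\in J}\partial_{ij}^*\mathbf f_{ij}+\mathbf r_i,\qquad\mathbb E\|\mathbf r_i\|^2+\sum_{j\in J}\mathbb E\|\mathbf f_{ij}\|^2\le\frac{64}W.$$

*Proof.* If $W<64$, take $\mathbf f_{ij}=\mathbf 0$. Otherwise define the probability vector $h_j=1/(\sigma(W+\Delta_{ij}))$ on $J$. It satisfies
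$$h_j\le4/W,\qquad\sum_jh_j^2\le4/W,\qquad\sum_jh_j^2\Delta_{ij}\le4.\tag{3}$$

*The identity.* Put
$$\tilde{\mathbf g}_j=\boldsymbol\Sigma_j^{-1}\mathbf g_j,\qquad\mathbf Q_j=\boldsymbol\Sigma_j^{-1}\boldsymbol\Sigma_i-\mathbf I,\qquad\mathbf Y_j=(\tilde{\mathbf g}_j\mathbf g_j^{\mathsf T}-\mathbf I)\mathbf Q_j.$$
The $\mathbf Y_j$ are independent and centered. Since $\partial_{ij}\log\mathcal L=\mathbf g_j^{\mathsf T}\mathbf Q_j\tilde{\mathbf g}_i$, we have
$$\mathbf u_i=\partial_{ij}^*\mathbf u_j+\mathbf u_j\mathbf g_j^{\mathsf T}\mathbf Q_j\tilde{\mathbf g}_i,\qquad\tilde{\mathbf g}_i=\partial_{ij}^*\tilde{\mathbf g}_j+\mathbf Y_j\tilde{\mathbf g}_i.\tag{4}$$
A *path* $\pi=(j_1,\dots,j_l)$ is a sequence of distinct elements of $J$. Set
$$\mathbf T_\pi=\mathbf u_{j_1}\mathbf g_{j_1}^{\mathsf T}\mathbf Q_{j_1}\mathbf Y_{j_2}\cdots\mathbf Y_{j_l}.$$
For $j\in J\setminus\pi$ we have $\partial_{ij}\mathbf T_\pi=\mathbf 0$. Writing $\pi j$ for the extended path, (4) gives
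$$\mathbf T_\pi\tilde{\mathbf g}_i=\partial_{ij}^*(\mathbf T_\pi\tilde{\mathbf g}_j)+\mathbf T_{\pi j}\tilde{\mathbf g}_i.\tag{5}$$

Draw $\ell=\lceil\log_2W\rceil$ indices from $h$ without replacement, and let $\omega(\pi)$ be the probability that the draw begins with $\pi$. Since $4\ell/W\le1/2$, the draw is well defined and $\omega(\pi)\le\prod_{j\in\pi}2h_j$. Telescoping (4)–(5) along the draw and averaging gives the required identity, with
$$\mathbf f_{ij}=h_j\mathbf u_j+\sum_{\substack{1\le|\pi|<\ell\\ j\notin\pi}}\omega(\pi j)\mathbf T_\pi\tilde{\mathbf g}_j,\qquad\mathbf r_i=\sum_{|\pi|=\ell}\omega(\pi)\mathbf T_\pi\tilde{\mathbf g}_i.$$

*Second moments.* Let the index $e$ lie outside $\pi$ and $\pi'$. By orthogonality of the $\mathbf u_j$ and centering of the $\mathbf Y_j$, the expectation $\mathbb E\langle\mathbf T_\pi\tilde{\mathbf g}_e,\mathbf T_{\pi'}\tilde{\mathbf g}_e\rangle$ vanishes unless the paths have the same first index and the same set of indices. We claim that, for $|\pi|=l$,
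$$\sum_{\pi'\not\ni e}\big|\mathbb E\langle\mathbf T_\pi\tilde{\mathbf g}_e,\mathbf T_{\pi'}\tilde{\mathbf g}_e\rangle\big|\le(kN+2l)^l\prod_{j\in\pi}\kappa^2\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|^2.\tag{6}$$
In terms of the standard Gaussian vectors $\boldsymbol\zeta_j=\boldsymbol\Sigma_j^{-1/2}\mathbf g_j$,
$$\mathbf T_\pi\tilde{\mathbf g}_e=\mathbf u_{j_1}\,\boldsymbol\zeta_{j_1}^{\mathsf T}\mathbf A_1(\boldsymbol\zeta_{j_2}\boldsymbol\zeta_{j_2}^{\mathsf T}-\mathbf I)\mathbf A_2\cdots(\boldsymbol\zeta_{j_l}\boldsymbol\zeta_{j_l}^{\mathsf T}-\mathbf I)\mathbf A_l\boldsymbol\zeta_e,$$
where $\mathbf A_v$ is diagonal and $\|\mathbf A_v\|\le\kappa\|\boldsymbol\lambda_{j_v}-\boldsymbol\lambda_i\|$. The matrices $\mathbf A_v$ pair the $2l$ occurrences of Gaussian vectors into a perfect matching.

Apply Wick's formula. Centering removes the pairings within a path, so each term is an index-preserving bijection between the occurrences in $\pi'$ and those in $\pi$. Carry the matching of $\pi'$ over to $\pi$ by this bijection. The result determines both $\pi'$ and the bijection, as one sees by following the chain from $j_1$.

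If the two matchings together form $v$ cycles, the term is at most $(kN)^v$ times the product in (6), in absolute value. The sum of $(kN)^v$ over all perfect matchings is $\mathbb E(\chi^2_{kN})^l\le(kN+2l)^l$. This proves (6).

Now $l\le\ell\le N$, and (3) gives
$$4\kappa^2(k+2)N\sum_jh_j^2\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|^2\le\tfrac12.$$
Thus (6) yields $\mathbb E\|\mathbf r_i\|^2\le2^{-\ell}\le1/W$ and $\mathbb E\|\mathbf f_{ij}\|^2\le h_j^2(1+4\sum_{l\ge1}2^{-l})=5h_j^2$. The total is at most $21/W$. ∎

**Proof of Theorem 1(a).** We may assume $N\ge\log_2p$. Otherwise, give the classifier $\lceil\log_2p\rceil$ samples per source class. By (2), the effective dimension used below is then still at least $cp^2$.

*The prior.* Take $t$ as in Lemma 2. Put $W_*=\max_iW_i(10t)$ and $w_i=\min(W_i(t),W_*)$. Monotonicity and Lemma 1(a) give
$$\sum_iw_i\ge\max\big(\mathfrak d(10t),\,W_*^2/20\big).$$
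Put each index in $J$ independently with probability $1/2$. If $W_i(t)\ge64$, the terms $j\ne i$ in (1) sum to at least $1/2$. By symmetry, $J$ receives at least half of that sum with probability at least $1/2$. So each $i$ satisfies the hypotheses of Lemma 2 with probability at least $1/4$.

Fix a choice of $J$ for which the set $I$ of such indices has $w:=\sum_{i\in I}w_i\ge\frac14\sum_iw_i$. For a small $\gamma>0$, put
$$\epsilon_i^2=\frac{\gamma w_i}{\sqrt{mnw}}\quad(i\in I),\qquad\epsilon_i=0\quad(i\notin I).$$
Since $w_i\le\sqrt{80w}$, all $\epsilon_i\le1/2$ for small $\gamma$. Take $\mathbf U$ Haar, $\mathbf C_{T_1}=\mathbf I$, and $d_i=\pm\epsilon_i$ with independent fair signs. Every such instance has
$$\|\mathbf D\|_F^2=\gamma\sqrt{\frac w{mn}}\ge\frac\gamma2\sqrt{\frac{\mathfrak d(10t)}{mn}}.\tag{7}$$

*Information in one test vector.* Suppose the test vectors come from $T_2$. Let $\mathbf X$ have one test vector $\mathbf x$ as its first column, followed by the preceding test vectors and the $T_2$ training data. It has $n'\le2n$ columns. The $T_1$ training data are independent of everything else and can be ignored.

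The vectors $\mathbf z_i=\mathbf X^{\mathsf T}\mathbf u_i$ are independent of each other and of $(\mathbf U,\mathbf S)$. With $\theta_i=d_i/(1+d_i)$, their densities relative to $\mathcal N(\mathbf 0,\mathbf I)$ are
$$\phi_i(\mathbf z)=\mathbb E_{d_i}\big[(1+d_i)^{-n'/2}e^{\theta_i\|\mathbf z\|^2/2}\big].$$
Put $\bar\theta_i=\mathbb E[\theta_i|\mathbf z_i]$ and, with derivatives evaluated at $\mathbf z_i$,
$$\alpha_i=\frac{\partial_1\phi_i}{\phi_i}=\bar\theta_iz_{i1},\qquad\boldsymbol\beta_i=\frac{\nabla\partial_1\phi_i}{\phi_i}=\bar\theta_i\mathbf e_1+\mathbb E[\theta_i^2|\mathbf z_i]\,z_{i1}\mathbf z_i.$$
Gaussian integration by parts gives $\mathbb E\alpha_i=0$ and $\mathbb E\boldsymbol\beta_i=\mathbb E[d_i]\mathbf e_1=\mathbf 0$. Moreover $\mathbb E[d_i|\mathbf z_i]=\epsilon_i\tanh(\Lambda_i/2)$, where
$$\Lambda_i=\frac{\epsilon_i\|\mathbf z_i\|^2}{1-\epsilon_i^2}-\frac{n'}2\log\frac{1+\epsilon_i}{1-\epsilon_i},\qquad\|\Lambda_i\|_{L^4}\le C(\epsilon_i\sqrt n+\epsilon_i^2n).$$
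Using $|\tanh x|\le\min(1,|x|)$ and $|\theta_i-d_i|\le2\epsilon_i^2$, we get $\|\bar\theta_i\|_{L^4}\le C\epsilon_i^2\sqrt n$. Hence
$$\mathbb E\alpha_i^2+\mathbb E\|\boldsymbol\beta_i\|^2\le Cn\epsilon_i^4.\tag{8}$$

Let $Q$ be the conditional law of $\mathbf x$ given $\mathbf S$ and the other columns of $\mathbf X$. Let $\psi$ be its density relative to $\mathcal N(\mathbf 0,\mathbf I)$. The posterior density of $\mathbf U$ is proportional to $\mathcal L\prod_{i\in I}\phi_i(\mathbf z_i)$, so
$$\nabla\log\psi(\mathbf x)=\mathbb E\Big[\sum_{i\in I}\alpha_i\mathbf u_i\,\Big|\,\mathbf S,\mathbf X\Big].$$
Insert Lemma 2 and integrate by parts on the orthogonal group. Since $I$ and $J$ are disjoint, this gives
$$\nabla\log\psi(\mathbf x)=\mathbb E\Big[\sum_{i\in I}\alpha_i\mathbf r_i+\sum_{i\in I,\,j\in J}(\boldsymbol\beta_i^{\mathsf T}\mathbf z_j)\mathbf f_{ij}\,\Big|\,\mathbf S,\mathbf X\Big].$$
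The scalars $\alpha_i$ and $\boldsymbol\beta_i^{\mathsf T}\mathbf z_j$ are pairwise orthogonal in $L^2$ and independent of $(\mathbf U,\mathbf S)$. Jensen's inequality, Lemma 2 and (8) therefore yield
$$\mathbb E\|\nabla\log\psi\|^2\le Cn\sum_{i\in I}\frac{\epsilon_i^4}{w_i}=\frac{C\gamma^2}m.$$

*Conclusion.* The Gaussian logarithmic Sobolev inequality [11] states that $\mathrm{KL}(Q\|\mathcal N(\mathbf 0,\mathbf I))\le\frac12\mathbb E_Q\|\nabla\log\psi\|^2$. By the chain rule over the $m$ test vectors, the laws of all observations under the two test labels have divergence at most $C\gamma^2$. Pinsker's inequality shows that every classifier has error at least $\frac12-C\gamma$ on average over the prior.

The single instance $\mathbf C_{T_1}=\mathbf I$, $\mathbf D=\gamma m^{-1/2}\mathbf u_1\mathbf u_1^{\mathsf T}$, with $\mathbf U$ fixed, also has divergence at most $C\gamma^2$. Its separation is $\gamma^2/m$. Use the larger of this separation and (7), and choose $C\gamma\le\varepsilon$. ∎

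### 3.3. A kernel that attains the bound

We analyze Loring's Clifford localizer [12] on the sample covariances. A subspace computed from the source is called *equivariant* if applying an orthogonal map to the data applies the same map to the subspace.

**Lemma 3.** *There is $\delta_0(k,\kappa)>0$ with the following property. Suppose $N\ge p$, $\delta\le\delta_0$, $y_0>0$, and that for some index $i$,*
$$\frac1N\sum_{j=1}^p\frac1{y_0^2+\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|^2}\le\delta.\tag{9}$$
*Then there is an equivariant subspace $\mathcal V\subset\mathbb R^p$ such that, for all $j$,*
$$\mathbb E\dim\mathcal V\le C\delta Ny_0^2,\qquad\mathbb E\,\mathrm{dist}(\mathbf u_j,\mathcal V)^2\le C\Big(\delta+\frac{\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|^2}{y_0^2}\Big).$$

*Proof.* Take anticommuting real symmetric matrices $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_k$ of size $r=2^k$, each with square $\mathbf I$. Tensor products of the two real Pauli matrices provide them. Then $\boldsymbol\Gamma(\mathbf v)=\sum_sv_s\boldsymbol\Gamma_s$ has square $\|\mathbf v\|^2\mathbf I$.

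Let $\hat{\mathbf C}_s$ be the sample covariances. For a real symmetric $r\times r$ matrix $\mathbf Z$ and $y\ge y_0$, put
$$\mathbf H=\sum_s\boldsymbol\Gamma_s\otimes\hat{\mathbf C}_s-\mathbf Z\otimes\mathbf I_p,\qquad\mathbf G=(\mathbf H-\imath y\mathbf I)^{-1},\qquad q=\tfrac1N\mathbb E\|\mathbf G\|_F^2.$$
Write $\mathbf E_j=\mathbf I_r\otimes\mathbf u_j$ and let $\mathrm{Tr}_p\mathbf M=\sum_j\mathbf E_j^{\mathsf T}\mathbf M\mathbf E_j$ be the partial trace. Define
$$\mathbf B_s=\tfrac1N\boldsymbol\Gamma_s\,\mathbb E\,\mathrm{Tr}_p[\mathbf G(\mathbf I\otimes\hat{\mathbf C}_s)]\,\boldsymbol\Gamma_s,\qquad\boldsymbol\Omega_j=\boldsymbol\Gamma(\boldsymbol\lambda_j)-\mathbf Z-\imath y\mathbf I-\sum_s\lambda_{js}\mathbf B_s.$$
The $\mathbf B_s$ are complex symmetric. Neither they nor $q$ depend on $\mathbf U$. The term $j=i$ of (9) gives $1/(Ny^2)\le\delta$.

Let $L=1+\max_s\|\hat{\mathbf C}_s\|$. A $p\times N$ standard Gaussian matrix has norm above $\sqrt p+\sqrt N+x$ with probability at most $e^{-x^2/2}$ [13]. Hence $\mathbb E[L^3\mathbf 1_{L>C}]\le Ce^{-N}$. Since $\|\mathbf G\|\le1/y$, it follows that
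$$\tfrac1N\mathbb E[L^3\|\mathbf G\|_F^2]\le C(q+\delta).\tag{10}$$
Cauchy–Schwarz and the identity $\mathrm{Im}\,\mathbf G=y\mathbf G\mathbf G^*$ then give
$$\|\mathbf B_s\|\le C\sqrt q,\qquad\|\mathrm{Im}\,\mathbf B_s\|\le Cy(q+\delta).\tag{11}$$

*A column estimate.* We show that, whenever $q\le1$,
$$\mathbb E\|\mathbf G\mathbf E_j\boldsymbol\Omega_j-\mathbf E_j\|_F^2\le C(q+\delta).\tag{12}$$
Work in the basis $\mathbf U$. Let $\mathbf G^{(j)}$ be the resolvent of $\mathbf H$ with block row and column $j$ deleted, padded with zeros. The difference $\mathbf G-\mathbf G^{(j)}$ has rank at most $r$ and norm at most $2/y$. So (10) also holds for $\mathbf G^{(j)}$. The Schur complement formula reads
$$\mathbf G\mathbf E_j\hat{\boldsymbol\Omega}_j=\mathbf E_j-\mathbf G^{(j)}\mathbf H\mathbf E_j,\qquad\hat{\boldsymbol\Omega}_j=\mathbf E_j^{\mathsf T}\mathbf H\mathbf E_j-\imath y\mathbf I-\mathbf E_j^{\mathsf T}\mathbf H\mathbf G^{(j)}\mathbf H\mathbf E_j.$$

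Condition on all coordinates of the samples except the $j$th. The off-diagonal parts of the $j$th columns of the $\hat{\mathbf C}_s$ are then independent centered Gaussian vectors. Their covariances are $\lambda_{js}/N$ times the corresponding minors of $\hat{\mathbf C}_s$. Thus $\mathbb E\|\mathbf G^{(j)}\mathbf H\mathbf E_j\|_F^2\le C(q+\delta)$.

The difference $\hat{\boldsymbol\Omega}_j-\boldsymbol\Omega_j$ consists of four errors, each of mean square at most $C/N$:

1. The block $\mathbf E_j^{\mathsf T}\mathbf H\mathbf E_j$ has mean $\boldsymbol\Gamma(\boldsymbol\lambda_j)-\mathbf Z$ and variance at most $C/N$.
2. The quadratic term has conditional mean $\frac1N\sum_s\lambda_{js}\boldsymbol\Gamma_s\mathrm{Tr}_p[\mathbf G^{(j)}(\mathbf I\otimes\hat{\mathbf C}_s)]\boldsymbol\Gamma_s$ and conditional variance at most $CL^2\|\mathbf G^{(j)}\|_F^2/N^2$.
3. Replacing $\mathbf G^{(j)}$ by $\mathbf G$ changes that mean by at most $CL/(Ny)$.
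4. An entry $f$ of $\frac1N\mathrm{Tr}_p[\mathbf G(\mathbf I\otimes\hat{\mathbf C}_s)]$, as a function of the standardized samples, satisfies $\|\nabla f\|^2\le CN^{-3}L\|\mathbf G\|_F^2(1+L^2/y^2)$. The Gaussian Poincaré inequality $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$ and (10) give $\mathrm{Var}f\le C/N$.

Multiplying by $\|\mathbf G\|^2\le y^{-2}\le\delta N$ proves (12).

*Choice of $\mathbf Z$.* Fix a small constant $q_0\le1$. On $\{y\ge y_0\}$, consider the continuous map
$$(\mathbf Z,y)\longmapsto\Big(\boldsymbol\Gamma(\boldsymbol\lambda_i)-\sum_s\lambda_{is}\mathrm{Re}\,\mathbf B_s,\ \ \max(y_0,\,yq/q_0)\Big).$$
Its range is bounded, because $q\le r/y^2$. Brouwer's theorem gives a fixed point, which can be chosen without knowing $\mathbf U$. At this point $q\le q_0$, with equality if $y>y_0$, and
$$\boldsymbol\Omega_j=\big[\boldsymbol\Gamma(\boldsymbol\lambda_j-\boldsymbol\lambda_i)-\imath y\mathbf I\big]-\sum_s(\lambda_{js}-\lambda_{is})\mathbf B_s-\imath\sum_s\lambda_{is}\mathrm{Im}\,\mathbf B_s.$$
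All squared singular values of the bracket equal $y^2+\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|^2$. For small $q_0$ and $\delta_0$, (11) therefore gives
$$\|\boldsymbol\Omega_j^{-1}\|^2\le\frac4{y^2+\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|^2}.$$
By (12), $\mathbb E\|\mathbf G\mathbf E_j\|_F^2\le C\|\boldsymbol\Omega_j^{-1}\|^2$. Summing over $j$ and using (9) gives $q\le C\delta$. Taking $C\delta_0<q_0$ forces $y=y_0$.

*The subspace.* We now have $\|\boldsymbol\Omega_j+\imath y\mathbf I\|\le C(\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|+\delta y)$. Since $\mathbf H\mathbf G=\mathbf I+\imath y\mathbf G$, (12) implies
$$\mathbb E\|\mathbf H\mathbf G\mathbf E_j\|_F^2\le C\big(\delta+\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|^2/y^2\big).$$
Let $\mathcal M$ be the spectral subspace of $\mathbf H$ for $[-y,y]$. Then $\dim\mathcal M\le2y^2\|\mathbf G\|_F^2$, and $\mathrm{dist}(\mathbf v,\mathcal M)^2\le2\|\mathbf H\mathbf G\mathbf v\|^2$ for all $\mathbf v$. Take $\mathcal V$ to be the smallest subspace with $\mathcal M\subset\mathbb R^r\otimes\mathcal V$. It is equivariant, has dimension at most $r\dim\mathcal M$, and satisfies both bounds. ∎

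**Proof of Theorem 1(b).** Fix a small $\delta\le\delta_0$, and suppose first that $N\ge2p$.

*A space of matrices close to $\mathbf D$.* Split each source class into two parts of size $N'=\lfloor N/2\rfloor$. Apply Lemma 1(b) with $t=\delta N'$. For $i\in\mathcal I$, the choice $y_0^2=R_i/(\delta t)$ satisfies (9) with sample size $N'$. Lemma 3 gives a subspace $\mathcal V_i$ from the first part and a subspace $\mathcal V_i'$ from the second. Define
$$\mathcal S=\mathrm{span}\{\mathbf v\mathbf v'^{\mathsf T}:\ \mathbf v\in\mathcal V_i,\ \mathbf v'\in\mathcal V_i',\ i\in\mathcal I\}.$$
By independence of the two parts,
$$\mathbb E\dim\mathcal S\le C\delta^{-2}\sum_{i\in\mathcal I}R_i^2\le C\delta^{-2}\mathfrak d(\delta N/30).$$

Let $\mathbf v_j,\mathbf v_j'$ be the projections of $\mathbf u_j$ onto $\mathcal V_{b(j)},\mathcal V_{b(j)}'$. Each has mean squared distance at most $C\delta$ from $\mathbf u_j$. The matrix $\tilde{\mathbf D}=\sum_jd_j\mathbf v_j\mathbf v_j'^{\mathsf T}$ lies in $\mathcal S$, and
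$$\mathbf D-\tilde{\mathbf D}=\sum_jd_j(\mathbf u_j-\mathbf v_j)\mathbf u_j^{\mathsf T}+\sum_jd_j\mathbf v_j(\mathbf u_j-\mathbf v_j')^{\mathsf T}.$$
The terms of the first sum are orthogonal. The reflection $\mathbf I-2\mathbf u_j\mathbf u_j^{\mathsf T}$ preserves the law of the source, so equivariance gives $\mathbb E\langle\mathbf v_j,\mathbf v_l\rangle=0$ for $j\ne l$. By independence of the two parts, the terms of the second sum are orthogonal in $L^2$. Hence $\mathbb E\|\mathbf D-\tilde{\mathbf D}\|_F^2\le C\delta\|\mathbf D\|_F^2$.

Let $\mathcal P$ be the orthogonal projection onto $\mathcal S$. By Markov's inequality, with probability at least $1-C\delta$,
$$\|\mathcal P\mathbf D\|_F^2\ge\rho/2,\qquad\dim\mathcal S\le\delta^{-3}\mathfrak d(\delta N/30).\tag{13}$$
If $N<2p$, take $\mathcal S=\mathbb R^{p\times p}$. Then (13) follows from (2) for small $\delta$.

*The decision function.* Set $\Phi(\mathbf x)=\mathcal P(\mathbf x\mathbf x^{\mathsf T})$ and $K(\mathbf x,\mathbf x')=\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle$. We use the comparison of squared distances from [6]. With $\mathbf x_l^a$ the training vectors of $T_a$, put
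$$g_a(\mathbf x)=\frac2n\sum_lK(\mathbf x,\mathbf x_l^a)-\frac1{n(n-1)}\sum_{l\ne l'}K(\mathbf x_l^a,\mathbf x_{l'}^a).$$
Let $g$ be the average of $g_2-g_1$ over the test vectors, and decide $T_2$ if $g>0$.

Condition on the source and suppose the true class is $T_2$, the other case being symmetric. Let $\boldsymbol\xi_0,\boldsymbol\xi_1,\boldsymbol\xi_2$ be the averages of the centered features in the test sample and the two training samples. Let $V_a$ be the average inner product of distinct centered features of $T_a$. Expanding gives
$$g=\|\mathcal P\mathbf D\|_F^2+2\langle\mathcal P\mathbf D,\boldsymbol\xi_0-\boldsymbol\xi_1\rangle+2\langle\boldsymbol\xi_0,\boldsymbol\xi_2-\boldsymbol\xi_1\rangle+V_1-V_2.$$
All terms but the first are centered. The covariance operator of $\Phi(\mathbf x)$ has norm at most $2\kappa^2$ and rank at most $\dim\mathcal S$. Since $m\le n$,
$$\mathrm{Var}\,g\le C\Big(\frac{\|\mathcal P\mathbf D\|_F^2}m+\frac{\dim\mathcal S}{mn}\Big).$$
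Chebyshev's inequality and (13) give
$$P_e\le C\delta+\frac C{m\rho}+\frac{C\,\mathfrak d(\delta N/30)}{\delta^3mn\rho^2}.$$
Choose $\delta$ small in terms of $\varepsilon$, and then $A$ large. ∎

## 4. CLASSIFICATION WITH ONE, TWO AND THREE SOURCE CLASSES

### 4.1. The best source spectra

The *grid* is the source spectrum $\{1+1/M,1+2/M,\dots,2\}^k$, where $p=M^k$.

**Corollary 1.** *Under the assumptions of Section 2, let $m=1$.*

*(i) If $k=1$, every source spectrum satisfies*
$$\rho^*\ge c\left(1+\sqrt{\frac pn+\frac{p^3}{n(p+N)}}\right),$$
*and the grid attains this order.*

*(ii) If $k=2$, the first inequality below holds for every source spectrum, and the second holds for the grid:*
$$c\Big(1+\frac{\sqrt p+p\,e^{-CN/p}}{\sqrt n}\Big)\le\rho^*\le C\Big(1+\frac{\sqrt p+p\,e^{-cN/p}}{\sqrt n}\Big).$$

*(iii) If $k\ge3$, the grid has $\rho^*\asymp1+p/\sqrt n$ for $N\le cp$, and $\rho^*\asymp1+\sqrt{p/n}$ for $N\ge Cp$.*

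*Proof.* By Theorem 1 it suffices to estimate $\mathfrak d(t)$, and we may take $t>0$. Let $\nu_i(x)$ count the spectrum points within distance $x$ of $\boldsymbol\lambda_i$, and put
$$F(W)=p\int_0^1\frac{x^{k-1}\,dx}{W+tx^2}.$$
Call a dyadic subcube of $[0,2\kappa)^k$ *light* if its share of the points is less than half its share of the volume. Maximal light cubes are disjoint, so they hold at most $p/2$ points in total. Every remaining point has $\nu_i(x)\ge cpx^k$ for $x\le1$. By (1), at least $p/2$ indices therefore satisfy $F(W_i)\le C$.

On the grid, $\nu_i(x)-1\le Cp\min(x,1)^k$ for all $x$. So (1) shows that each index satisfies $W_i\le2$ or $F(W_i)\ge c$.

For $k=1$, $F(W)\asymp p/(W+\sqrt{Wt})$. Together with $W_i\ge1$, this gives $\mathfrak d(t)\ge c(p+p^3/(p+t))$, with the reverse bound on the grid.

For $k=2$, $F(W)=\frac p{2t}\log(1+t/W)$. Thus $F(W)\le C$ implies $W\ge cp\,e^{-Ct/p}$, and $F(W)\ge c$ implies $W\le Cp\,e^{-ct/p}$.

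For $k\ge3$, $F(W)\le p/t$, so $\mathfrak d(t)\le2p$ on the grid for $t\ge Cp$. The range $t\le cp$ follows from (2). ∎

For bounded $n$, the grid therefore reaches the best possible order $\rho^*\asymp\sqrt p$ at source sizes of order $p^2$, $p\log p$ and $p$, for one, two and three source classes respectively.

### 4.2. "Toy example" with four target samples

Take $n=4$ and $m=1$, as in the simulations of [1], and $N=Kp$ with $K$ fixed.

With two source classes and any spectrum, every classifier errs with probability at least $0.49$ on some instance with $\|\mathbf D\|_F^2\ge ce^{-CK}p$. No kernel or data-driven choice of labels improves the order $p$ of the source-free problem.

With three source classes on the grid and $K$ above a constant, the classifier of Section 3.3 has error at most $0.01$ whenever $\|\mathbf D\|_F^2\ge C\sqrt p$. Target eigenvalues that differ by order $p^{-1/4}$ then suffice.

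This guarantee includes targets with $\mathrm{tr}\,\mathbf D=\mathrm{tr}(\mathbf D\mathbf C_{S_s})=0$ for all $s$. For these, every source entry of the vector $\mathbf t_{\Delta\mathrm E}$ of [1] vanishes. A source can thus be very useful while the traces that measure its similarity to the target task are zero.

## 5. CONCLUDING REMARKS

Under a shared eigenbasis, equation (1) combines the quality and the quantity of a source into one number. Quality is the spread of its joint spectrum. For the best two-class sources, quantity has an exponential effect on the critical separation, until $N$ is of order $p\log p$.

The lower bound is a worst case over unknown target eigenvalues. It does not cover the smaller family in [1] whose target covariances are convex combinations of the source covariances, nor labels computed from the true target covariances. The upper bound uses the source spectrum, and we make no claim about the cost of computing its fixed points. Adaptation to an unknown spectrum and the exact constant in the exponential law remain open.

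## References

[1] C. Doz, C. Ren, J.-P. Ovarlez, and R. Couillet, "Large dimensional analysis of LS-SVM transfer learning: Application to PolSAR classification," in *IEEE ICASSP*, 2023.

[2] B. N. Flury, "Asymptotic theory for common principal component analysis," *Annals of Statistics*, vol. 14, no. 2, pp. 418–430, 1986.

[3] M.-T. Nguyen and R. Couillet, "Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture," in *AISTATS*, 2023.

[4] A. Chakraborty and S. Nandy, "Transfer learning in high-dimensional clustering: Minimax thresholds and applications in single-cell data," arXiv:2607.25031, 2026.

[5] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.

[6] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," arXiv:2211.01126, 2022.

[7] H. He and D. Kressner, "Randomized joint diagonalization of symmetric matrices," arXiv:2212.07248, 2022.

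[8] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana University Mathematics Journal*, vol. 46, 1997.

[9] N. D. Mermin and H. Wagner, "Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models," *Physical Review Letters*, vol. 17, 1966.

[10] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Annals of Probability*, vol. 26, 1998.

[11] L. Gross, "Logarithmic Sobolev inequalities," *American Journal of Mathematics*, vol. 97, 1975.

[12] T. A. Loring, "K-theory and pseudospectra for topological insulators," *Annals of Physics*, vol. 356, 2015.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
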